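\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\AS}{\mathsf{AS}_{\mathrm{fm}}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\MC}{\textsc{MC}}
\newcommand{\PLTL}{\mathsf{PLTL}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Prev}{\mathsf{X}^{-1}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The complexity of verifying flat affine counter systems with
  the finite monoid property: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider flat counter systems whose guards are conjunctions of
linear inequalities and whose affine updates have matrices that
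generate a finite monoid. A theorem of Iosif and Sangnier states that,
for these systems, reachability and existential model checking of Past
Linear Temporal Logic are $\Sigma_2^P$-complete, and existential model
checking of First Order Logic is \textsc{PSPACE}-complete. We give a
short proof of the whole theorem from textbook facts. The upper bounds
need no uniform bound on the entries of the monoid, no explicit system
of inequalities and no polyhedral theory: a long run is shortened by
the pigeonhole principle. Our reduction for $\Sigma_2^P$-hardness also
closes a gap in the original one.
\end{abstract}

\section{Introduction}

A counter system is a finite automaton whose transitions test and
modify integer variables. Two variables suffice to simulate a Turing
machine \cite{Minsky}, so algorithmic verification has to restrict the
model. A common restriction is \emph{flatness}, which excludes nested
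loops from the control graph. For flat systems whose updates only add
constants, Demri, Dhar and Sangnier showed that model checking is
\textsc{NP}-complete for Past Linear Temporal Logic ($\PLTL$)
\cite{DDS15} and \textsc{PSPACE}-complete for First Order Logic
($\FO$) \cite{DDS13}.

Affine updates can also reset, copy and permute counters. When their
matrices generate a finite monoid, the iteration of a loop is
definable in Presburger arithmetic \cite{Boigelot,FL}, and model
checking of flat systems remains decidable \cite{DFGD}. Iosif and
Sangnier \cite{IS} studied the complexity of this class, with convex
polyhedra as guards. Their main theorem says that reachability and
$\PLTL$ model checking are $\Sigma_2^P$-complete and that $\FO$ model
checking is \textsc{PSPACE}-complete.

Their argument, the only one we know, bounds all the powers of an
update matrix through its Jordan form. It then builds a linear system
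for the numbers of loop iterations, tracks the norms of its
coefficients and the number of its rows, and applies a proximity
theorem of integer programming. This construction is adapted once for
each logic and combined with the stuttering theorems of
\cite{DDS13,DDS15}. Later work on the finite monoid property deals
with systems without guards \cite{BHMR} and with the monoids
themselves \cite{BHKST}. In particular, all elements of a finite
matrix monoid are now known to have polynomial bit size \cite{AGLSW},
by the structure theory of algebras.

In this work we prove the same theorem with much less. We keep the
plan of \cite{IS}: a power of each loop acts as a translation, a convex
guard need only be checked at both ends of a translation, and so a
short run can be guessed and then checked by an oracle. Three changes
remove most of the work of carrying out this plan.
\begin{enumerate}
\item \emph{The linear system is never built.} An affine function is
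  determined by its values at zero and at the unit vectors. Here these
  are values of guards after exponentially many steps. To bound them
  it is enough to know that matrix powers grow polynomially, which is
  immediate from a triangular form.
\item \emph{Runs are shortened by the pigeonhole principle.} We scale
  the vector of iteration counts by a factor just below one, chosen so
  that the result is almost integral, and round it. The number of
  constraints plays no role.
\item \emph{One exponent serves everywhere.} The same period works for
  all loops and exceeds the stuttering thresholds of both logics, so a
  single shortening theorem covers the three problems.
\end{enumerate}
We also prove directly the facts about $\PLTL$ and $\FO$ that
\cite{IS} imports. Finally, the reduction of \cite{IS} starts from a
problem that lies in \textsc{NP}, and we replace it by one that does
give $\Sigma_2^P$-hardness. The only results used without proof are
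Schur's triangular form, elementary facts on primes and cyclotomic
polynomials, and the completeness of quantified Boolean formulae.

\section{Affine Counter Systems and their Verification Problems}

We write $[i,j]$ for the set of integers from $i$ to $j$, $|w|$ for
the length of a word, $\norm{\vec{v}}_\infty$ for the maximum norm of a
vector, and $\norm{\vec{A}}$ for the Euclidean operator norm of a
matrix.

\subsection{Systems and paths}

A \emph{test} is an affine function $g:\zed^n\to\zed$ with integer
coefficients. A \emph{guard} is a finite set of tests, and it holds at
$\vec{v}$ if $g(\vec{v})\ge0$ for each of them. An \emph{update} is a
map $\vec{v}\mapsto\vec{A}\vec{v}+\vec{b}$ with
$\vec{A}\in\zed^{n\times n}$ and $\vec{b}\in\zed^n$.

\begin{definition}
An \emph{affine counter system} $S$ with $n$ counters consists of a
finite set $Q$ of states, a labeling $\Lambda$ of the states by sets of
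atomic propositions, and a finite set $\Delta$ of \emph{rules}. Each
rule has a source state, a guard, an update and a target state.
\end{definition}

A \emph{path} is a finite or infinite word of consecutive rules. A
\emph{simple cycle} is a non-empty path that returns to its source and
repeats no rule. The system is \emph{flat} if no state is the source
of two simple cycles. It has the \emph{finite monoid property} if the
matrices of its updates generate a finite multiplicative monoid. As in
\cite{IS}, $\AS$ is the class of systems with both properties.

For a finite path $w$, let $f_w$ be the composition of its updates,
with the guards ignored. Fix an initial configuration
$(q_0,\vec{v}_0)\in Q\times\zed^n$ and an infinite path from $q_0$. If
$w\delta$ is a prefix of the path and $g$ is a test of the rule
$\delta$, we call $g(f_w(\vec{v}_0))$ the \emph{value} of $g$ at
position $|w|$. The path is \emph{valid} if all these values are
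non-negative. Since updates are deterministic, we identify the
\emph{runs} of $S$ with the valid paths. The \emph{trace} of a path is
the sequence of labels of the states it visits.

\subsection{Verification problems}

Given $S\in\AS$ and an initial configuration, the problem
$\Reach(\AS)$ asks whether some run visits a given state $q_f$. The
problem $\MC_{\mathcal L}(\AS)$ asks whether the trace of some run
satisfies a given formula $\phi$ of the logic $\mathcal L$. Formulae of
$\PLTL$ are built from atomic propositions with $\neg$, $\wedge$, the
future operators $\Next$ and $\Until$, and the past operators $\Prev$
and $\Since$. They are evaluated at position $0$, where $\Prev\psi$ is
false. Sentences of $\FO$ are built from atoms $\mathsf{a}(z)$ and
$z<z'$ with $\neg$, $\wedge$ and quantification over positions. Both
logics have their usual semantics. In \cite{IS}, deadlocks are removed
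by adding a sink state, which affects none of our arguments.

Table~\ref{tab} compares the results to be proved with those for two
subclasses.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & ~flat, no counters~ & ~flat, translations~ & $\AS$\\
\hline\hline
~$\Reach$ & \textsc{NLOGSPACE} & \textsc{NP}-c. \cite{DDS15} &
  $\Sigma_2^P$-c. (Thm.~\ref{thm:reach})\\
~$\MC_\PLTL$~ & \textsc{NP}-c. \cite{DDS15,KF} &
  \textsc{NP}-c. \cite{DDS15} & $\Sigma_2^P$-c. (Thm.~\ref{thm:pltl})\\
~$\MC_\FO$ & \textsc{PSPACE}-c. \cite{DDS13} &
  \textsc{PSPACE}-c. \cite{DDS13} &
  ~\textsc{PSPACE}-c. (Thm.~\ref{thm:fo})~\\
\hline
\end{tabular}
\medskip
\caption{Complexity for flat systems. The last column is the theorem of \cite{IS}.}
\label{tab}
\end{table}

Throughout, $s$ is the length of the whole input, with integers in
binary. It bounds $n$, the numbers of states and rules, and the number
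of subformulae of $\phi$. We write $\Poly$ for a polynomial that does
not depend on the input, and call a quantity \emph{small} if its
absolute value or norm is at most $2^{\Poly(s)}$.

\section{A Lower Bound for Convex Guards}

It is $\Sigma_2^P$-hard to decide whether a formula
\[
\Phi\;=\;\exists y_1\dots\exists y_k\,\forall z_1\dots\forall z_l\;
(T_1\vee\dots\vee T_r)
\]
is true, where each term $T_j$ is a conjunction of at most three
literals \cite{Stockmeyer,Wrathall}. The disjunctive form matters. The
reduction in \cite[Section~3]{IS} uses conjunctive normal form, but
then the universal quantifiers can be eliminated clause by clause, and
the problem is in \textsc{NP}.\footnote{The abstract of the proceedings
  version \cite{ISatva} claims only membership in $\Sigma_2^P$ for
  reachability and for $\PLTL$.} We therefore have to express a
disjunction of terms by a convex guard. As in \cite{IS}, we rotate
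rings of counters, but we use one ring for each term rather than for
each variable. The encoding by primes goes back to Stockmeyer and
Meyer \cite{SM}; see also \cite{BP}.

Let $p_1,\dots,p_l$ be the first $l$ primes and $N$ their product. A
number $t$ \emph{encodes} the assignment in which $z_i$ is true iff
$p_i$ divides $t$. Let $N_j$ be the product of the at most three primes
$p_i$ such that $z_i$ occurs in $T_j$. The system $S_\Phi$ has a
\emph{clock} counter, initially $0$, and for each $j$ a \emph{ring} of
counters $x_{j,0},\dots,x_{j,N_j-1}$. Initially $x_{j,t}$ is $1$ if the
assignment encoded by $t$ satisfies all the $z$-literals of $T_j$, and
$0$ otherwise. The states are $q_0,\dots,q_k,q_f$, and the rules are as
follows.
\begin{itemize}
\item For each $i\in[1,k]$ and each truth value of $y_i$, an unguarded
  rule from $q_{i-1}$ to $q_i$ resets to zero the rings of the terms
  in which this value falsifies a literal.
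\item A loop on $q_k$ has the guard $x_{1,0}+\dots+x_{r,0}\ge1$. It
  increments the clock and rotates all rings, by the simultaneous
  assignments $x_{j,t}:=x_{j,(t+1)\bmod N_j}$.
\item A rule from $q_k$ to $q_f$ checks that the clock is at least
  $N$, and $q_f$ has an unguarded loop. Neither changes the counters.
\end{itemize}
Thus a run reaches $q_f$ by choosing the $y_i$ and then checking the
disjunction on every assignment of the $z_i$.

\begin{lemma}\label{lem:hard}
$\Reach(\AS)$ is $\Sigma_2^P$-hard.
\end{lemma}

The proofs of the lemmas and of Theorem~\ref{thm:short} are in
Appendix~\ref{app}.

\section{Shortening the Iteration of Cycles}

Fix $S\in\AS$ and $(q_0,\vec{v}_0)$. A rule inside a strongly
connected component is the first rule of a simple cycle, so each state
is the source of at most one such rule. Each component is therefore a
single cycle or contains no rule. A path never returns to a component
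it has left, so every infinite path from $q_0$ has the form
\[
P(\vec{m})\;=\;u_0\,c_1^{m_1}\,u_1\cdots c_k^{m_k}\,u_k\,c_{k+1}^\omega
\qquad(k<s,\ m_i\ge1),
\]
where the $c_i$ are simple cycles and the $u_i$ are possibly empty
paths, all of length at most $s$. We call the sequence $P$ of the
$u_i$ and $c_i$ a \emph{path schema}, as in \cite{DDS15}. Our goal is
to make $\vec{m}$ small while keeping the path valid.

The first ingredient is that counters grow slowly. In particular,
tests have small values at small positions, whether or not the path is
valid.

\begin{lemma}\label{lem:growth}
The values of the tests at position $j$ of $P(\vec{m})$ have at most
$\Poly(s+\log(j+1))$ bits. They can be computed in time polynomial in
$s$ and in the binary sizes of $\vec{m}$ and $j$.
\end{lemma}

The second ingredient is the observation behind loop acceleration
\cite{Boigelot,FL}, with one small exponent for all cycles:
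\[
L=(2s^2)!\,.
\]
A \emph{block} is a path $d=c^L$, where $c$ is a simple cycle.

\begin{lemma}\label{lem:block}
For every block $d$ there is a vector $\vec{e}_d\in\zed^n$ such that
$f_d^{\,t+1}(\vec{v})=f_d(\vec{v})+t\,\vec{e}_d$ for all
$\vec{v}\in\zed^n$ and $t\in\nat$.
\end{lemma}

If $u\delta$ is a prefix of $d$ and $g$ is a test of $\delta$, then
$g\circ f_u$ is affine. Applying it to both sides of this identity
gives the following.
\begin{quote}
$(\ast)$\quad In consecutive copies of a block, from the second copy
on, the values of a given test at a given offset form an arithmetic
progression. Its difference does not depend on the path that precedes
these copies.
\end{quote}

The last ingredient is a bound on integer solutions that ignores the
number of inequalities. Such bounds are classical
\cite[Chapter~17]{Schrijver}. We obtain one directly from Dirichlet's
pigeonhole argument. The idea of shrinking a vector by simultaneous
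approximation, while controlling all linear forms with bounded
coefficients, is due to Frank and Tardos \cite{FT}.

\begin{lemma}\label{lem:pigeon}
Let $\mathcal F$ be a set of affine functions of $h\ge1$ variables
whose coefficients, constant terms included, are integers in $[-H,H]$,
for an integer $H\ge1$. If all of them are non-negative at some
$\vec{z}\in\nat^h$, then $\vec{z}$ can be chosen with
$\norm{\vec{z}}_\infty\le((h+1)H)^{h+1}$.
\end{lemma}

To combine these, we set aside two blocks at the start of each long
power and one at its end, and vary the number of blocks in between.
The tests outside the varying parts are affine in these numbers, and
by $(\ast)$ they are the only ones that matter.

\begin{theorem}\label{thm:short}
Let $P$ be a path schema of $S\in\AS$. If $P(\vec{m})$ is valid, then
$P(\vec{m}')$ is valid for some $\vec{m}'$ with
$\norm{\vec{m}'}_\infty\le2^{\Poly(s)}$ and
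$\min(m_i',L)=\min(m_i,L)$ for all $i$.
\end{theorem}

\section{The Complexity of Verification for $\AS$}

The three problems are solved by one algorithm.
\begin{enumerate}
\item Guess a path schema $P$ and, in binary, a vector $\vec{m}$ within
  the bound of Theorem~\ref{thm:short}.
\item Check that $P(\vec{m})$ is valid.
\item Check that $P(\vec{m})$ visits $q_f$, or that its trace
  satisfies $\phi$.
\end{enumerate}
The guess has polynomial size, and the algorithm accepts only if a
suitable run exists. By Theorem~\ref{thm:short}, the converse holds as
soon as the outcome of step~3 depends on $\vec{m}$ only through the
numbers $\min(m_i,L)$.

\subsection{$\Reach$ is $\Sigma_2^P$-complete}

By $(\ast)$, a test that eventually fails in the last cycle does so
within exponentially many steps. The position of a failure can thus be
guessed.

\begin{lemma}\label{lem:oracle}
Given $S\in\AS$, an initial configuration, a path schema $P$ and a
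vector $\vec{m}$ in binary, the validity of $P(\vec{m})$ can be decided
in \textsc{coNP}.
\end{lemma}

So step~2 takes one call to an \textsc{NP} oracle. The states visited
by $P(\vec{m})$ can be read from $P$ alone, which settles step~3.
Together with Lemma~\ref{lem:hard}, this proves the first result.

\begin{theorem}\label{thm:reach}
$\Reach(\AS)$ is $\Sigma_2^P$-complete.
\end{theorem}

\subsection{$\MC_\PLTL$ is $\Sigma_2^P$-complete}

The next lemma is a version of the stuttering theorem of \cite{DDS15},
combined with path checking \cite{LMS,MS}. We get both parts at once
from the usual labeling algorithm, by unrolling each cycle once per
temporal operator, in the spirit of \cite{KF,LMS}.

\begin{lemma}\label{lem:pltl}
Let $\phi$ be a $\PLTL$ formula with at most $s$ subformulae. Whether
the trace of $P(\vec{m})$ satisfies $\phi$ depends on $\vec{m}$ only
through the numbers $\min(m_i,s+1)$, and can be decided in polynomial
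time.
\end{lemma}

Since $L\ge s+1$, the algorithm is correct for $\PLTL$ and places the
problem in $\Sigma_2^P$. For hardness we reduce from reachability:
label $q_f$, and no other state, by $\mathsf{a}$, and take
$\phi=(\neg\mathsf{a})\Until\mathsf{a}$.

\begin{theorem}\label{thm:pltl}
$\MC_\PLTL(\AS)$ is $\Sigma_2^P$-complete.
\end{theorem}

\subsection{$\MC_\FO$ is \textsc{PSPACE}-complete}

The counterpart for $\FO$ is a version of \cite[Theorem~6 and
Lemma~8]{DDS13}. Its proof is the classical halving argument for
linear orders.

\begin{lemma}\label{lem:fo}
Let $\phi$ be an $\FO$ sentence with at most $s$ subformulae. Whether
the trace of $P(\vec{m})$ satisfies $\phi$ depends on $\vec{m}$ only
through the numbers $\min(m_i,2^s)$, and can be decided in polynomial
space when $\vec{m}$ is given in binary.
\end{lemma}

Since $L\ge2^s$, the algorithm is correct for $\FO$, and all its
guesses can be tried in polynomial space. For hardness, take a system
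with two states and an idle counter whose only trace is
$\{\mathsf{a}\}\,\emptyset^\omega$. In a quantified Boolean formula,
replace every atom $y$ by $\mathsf{a}(y)$. The resulting sentence holds
on this trace iff the formula is true, which is \textsc{PSPACE}-hard
to decide \cite{SM}.

\begin{theorem}\label{thm:fo}
$\MC_\FO(\AS)$ is \textsc{PSPACE}-complete.
\end{theorem}

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:hard}}

Whether the assignment encoded by $t$ satisfies the $z$-literals of
$T_j$ depends only on $t\bmod N_j$. Hence, after $t$ turns of the loop
on $q_k$, the counter $x_{j,0}$ holds the truth value of $T_j$ under
this assignment and the chosen values of the $y_i$. By the Chinese
remainder theorem, the numbers in $[0,N-1]$ encode all assignments. So
the loop can be taken $N$ times iff the chosen values make
$\forall z_1\dots\forall z_l\,(T_1\vee\dots\vee T_r)$ true. Therefore
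some run visits $q_f$ iff $\Phi$ is true.

The system is flat, since its only simple cycles are two loops on
different states. Its matrices have entries in $\{0,1\}$ and at most
one $1$ in each row, and such matrices form a finite monoid. Finally,
$N_j\le p_l^3$, $p_l=O(l\log l)$ and $N$ is written in binary, so
$S_\Phi$ can be built in polynomial time. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Represent the map $\vec{v}\mapsto\vec{A}\vec{v}+\vec{b}$ by the matrix
$\bigl(\begin{smallmatrix}\vec{A}&\vec{b}\\0&1\end{smallmatrix}\bigr)$
of dimension $n+1$. The matrix of a path of length at most $s$ is
small. Let $\vec{F}$ be the matrix of a simple cycle. Its linear part
has finitely many powers, so the eigenvalues of $\vec{F}$ have modulus
at most $1$.

We use a standard estimate (cf.\ \cite[Section~7.3]{GV}). By Schur's
theorem, $\vec{F}$ is unitarily similar to $\vec{D}+\vec{N}$, with
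$\vec{D}$ diagonal and $\vec{N}$ strictly upper triangular. Here
$\norm{\vec{D}}\le1$, so $\norm{\vec{N}}\le\norm{\vec{F}}+1$. In the
expansion of $(\vec{D}+\vec{N})^t$, every product with more than $n$
factors $\vec{N}$ vanishes. Thus
\[
\norm{\vec{F}^t}\;\le\;\sum_{i=0}^{n}\binom{t}{i}\norm{\vec{N}}^i
\;\le\;\bigl(1+t(\norm{\vec{F}}+1)\bigr)^n .
\]
All powers $\vec{F}^t$ with $t\le j$ therefore have
$\Poly(s+\log(j+1))$ bits, and repeated squaring computes each of them
in polynomial time. The matrix of the prefix of length $j$ of
$P(\vec{m})$ is a product of at most $s$ such powers and of the
matrices of at most $s+1$ paths of length at most $s$. It remains to
apply this product to $\vec{v}_0$ and to evaluate the tests. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Let $d=c^L$ and let $\vec{A}$ be the linear part of $f_c$. Two powers
of $\vec{A}$ coincide, so its minimal polynomial divides
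$X^\alpha(X^\beta-1)$ for some $\alpha\ge0$ and $\beta\ge1$. It is thus
a power of $X$ times a product of distinct cyclotomic polynomials, and
its degree is at most $n$. The $r$-th cyclotomic polynomial has degree
at least $\sqrt{r/2}$, so it can occur only if $r\le2n^2$, in which
case $r$ divides $L$. Hence the minimal polynomial divides
$X^L(X^L-1)$, and $\vec{E}=\vec{A}^L$ satisfies $\vec{E}^2=\vec{E}$.
Writing $f_d(\vec{v})=\vec{E}\vec{v}+\vec{b}$, we get
$f_d(f_d(\vec{v}))=f_d(\vec{v})+\vec{E}\vec{b}$ for all $\vec{v}$. The
lemma follows by induction on $t$, with $\vec{e}_d=\vec{E}\vec{b}$.
\qed

\subsection{Proof of Lemma~\ref{lem:pigeon}}

Add the $h$ coordinate functions to $\mathcal F$, and put $K=(h+1)H$.
Take a solution $\vec{z}$ with the least sum of coordinates, and
suppose that $R=\norm{\vec{z}}_\infty>K^{h+1}$.

Cut $[0,1)^h$ into $K^h$ half-open cubes of side $1/K$. Modulo
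$\zed^h$, two of the points $j\vec{z}/R$ with $j\in[0,K^h]$ lie in the
same cube. Subtracting them, we find $q\in[1,K^h]$ and
$\vec{y}\in\zed^h$ such that
\[
\norm{\varepsilon\vec{z}-\vec{y}}_\infty<1/K,
\qquad\text{where}\quad 0<\varepsilon=q/R<1/K .
\]
The vector $\varepsilon\vec{z}$ is non-negative and has a coordinate
equal to $q$, so $\vec{y}$ is non-negative and not zero. For every
$\ell(\vec{x})=\vec{a}\cdot\vec{x}+b$ in $\mathcal F$,
\[
\ell(\vec{z}-\vec{y})
=(1-\varepsilon)\,\ell(\vec{z})+\varepsilon b
 +\vec{a}\cdot(\varepsilon\vec{z}-\vec{y})
>0-\frac{H}{K}-\frac{hH}{K}=-1 .
\]
The left side is an integer, so it is non-negative. Thus
$\vec{z}-\vec{y}$ is a solution with a smaller sum, a contradiction.
\qed

\subsection{Proof of Theorem~\ref{thm:short}}

We may assume that some $m_i$ is at least $3L$, since otherwise
$\vec{m}$ is small. Put $d_i=c_i^L$. Whenever $m_i\ge3L$, write
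$m_i=(z_i+3)L+r_i$ with $0\le r_i<L$. Rewrite these powers and the last
cycle as
\[
c_i^{m_i}=(d_id_i)\;d_i^{z_i}\;(d_ic_i^{r_i}),
\qquad
c_{k+1}^\omega=(d_{k+1}d_{k+1})\;d_{k+1}^\omega .
\]
Merge the factors in parentheses, the $u_i$ and the powers with
$m_i<3L$ into fixed words $w_i$. After renumbering,
$P(\vec{m})=\sigma(\vec{z})$, where
\[
\sigma(\vec{x})=w_0\,d_1^{x_1}\,w_1\cdots d_h^{x_h}\,w_h\,d_{h+1}^\omega
\qquad(\vec{x}\in\nat^h,\ h\le k).
\]
All $w_i$ and $d_i$ have small length. Each $w_{i-1}$ ends with
$d_id_i$, and $w_i$ begins with $d_i$ for $i\in[1,h]$. Every
$\sigma(\vec{x})$ equals $P(\vec{m}')$ for some $\vec{m}'$ with
$\min(m_i',L)=\min(m_i,L)$ for all $i$, and $\vec{m}'$ is small if
$\vec{x}$ is. So it suffices to find a small $\vec{z}'$ such that
$\sigma(\vec{z}')$ is valid.

\medskip\noindent\emph{Tests in the fixed words.}
The factor $d_i^{x_i}$ comes right after a copy of $d_i$, so by
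Lemma~\ref{lem:block} it just adds $x_i\vec{e}_{d_i}$ to the counters.
The other factors apply fixed affine maps. Hence the value of a test
at a given place in one of $w_0,\dots,w_h$ is an affine function
$\ell(\vec{x})$ with integer coefficients. When $\vec{x}$ is zero or a
unit vector, this place is at a small position of $\sigma(\vec{x})$,
so $\ell(\vec{x})$ is small by Lemma~\ref{lem:growth}. The coefficients
of all the functions $\ell$ therefore have a common small bound. These
functions are non-negative at $\vec{z}$, so by Lemma~\ref{lem:pigeon}
they are all non-negative at some small $\vec{z}'\in\nat^h$.

\medskip\noindent\emph{Tests in the powers.}
Consider $\sigma(\vec{z}')$, and fix an offset in $d_i$ and a test at
this offset. By $(\ast)$, its values form an arithmetic progression
from the last copy of $d_i$ in $w_{i-1}$ onwards. This first term is
non-negative by the choice of $\vec{z}'$. If $i\le h$, so is the term
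in the first copy of $d_i$ in $w_i$, and hence so are all the terms in
between. If $i=h+1$, the progression has the same difference as in the
valid path $\sigma(\vec{z})$. This difference cannot be negative, so
again all terms are non-negative. Thus $\sigma(\vec{z}')$ is valid.
\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Write $P(\vec{m})=w\,d^\omega$ with $w=u_0c_1^{m_1}\cdots u_k$ and
$d=c_{k+1}^L$. By Lemma~\ref{lem:growth}, the values of the tests in
the second copy of $d$ are bounded by some $H\in\nat$ with polynomially
many bits. Suppose that the path is invalid but no value in $w\,d\,d$
is negative. Then one of the progressions $(\ast)$ has difference at
most $-1$, and is negative after $H+1$ further copies. So every invalid
path has a negative value within $w\,d^{H+3}$. Its position can be
guessed in binary and checked in polynomial time by
Lemma~\ref{lem:growth}. \qed

\subsection{Proof of Lemma~\ref{lem:pltl}}

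Write out the powers with $m_i\le s$. The trace then has the form
$a_0b_1^{t_1}a_1\cdots b_h^{t_h}a_hb_{h+1}^\omega$, with all $t_i>s$
and all $a_i,b_i$ of polynomial length. We annotate the letters with
the truth values of the subformulae of $\phi$, one at a time and
innermost first. We show that each step keeps this form, lowers each
exponent by at most one, and computes the new words $a_i,b_i$ without
reading the exponents. Atoms and Boolean connectives are handled letter
by letter.

The annotation for $\Prev\psi$ or $\psi\Since\chi$ is computed from
left to right, carrying one bit that is initially $0$. This bit is the
truth value at the previous position of $\psi$ or of $\psi\Since\chi$,
respectively. Each letter either leaves the bit unchanged or overwrites
it with a constant, so the same holds for the word $b_i$. Consequently
all copies of $b_i$ in a power pass on the same bit, and all but the
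first are annotated alike. We move the first copy into $a_{i-1}$.

For $\Next\psi$ and $\psi\Until\chi$ we proceed from right to left, and
move the last copy of each finite power into $a_i$. The copies of
$b_{h+1}$ have the same future, so they are annotated alike. Each
receives and passes on the bit that $b_{h+1}$ produces from $0$.
Indeed, either $b_{h+1}$ overwrites the bit, or the operator is
$\Until$ and $\chi$ holds nowhere in $b_{h+1}^\omega$.

There are at most $s$ steps, and each adds at most $\sum_i|b_i|$
letters to the words $a_i$, so the time is polynomial. The exponents
stay positive. Hence the first letter, which carries the truth value
of $\phi$, does not depend on them. \qed

\subsection{Proof of Lemma~\ref{lem:fo}}

We record the values of free variables as marks on letters. Let $u$ be
a finite word and $w$ an infinite word, which together carry all the
marks, and let $b$ be an unmarked finite word. We claim that, if $\psi$
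has quantifier depth at most $r$ and $t\ge2^r$, then
\[
u\,b^{t}\,w\models\psi\quad\text{iff}\quad u\,b^{t-1}\,w\models\psi .
\]
We use induction on $\psi$. Atoms and Boolean connectives are
immediate, so let $\psi=\exists z\,\chi$ and mark a witness in one of
the two words. If it lies in $u$ or $w$, the induction hypothesis
applies directly. Otherwise the power becomes $b^i\,b'\,b^j$, with the
mark in $b'$. In the longer word $i+j\ge2^r-1$, so
$\max(i,j)\ge2^{r-1}$, and by induction we can delete a copy of $b$ on
the longer side without falsifying $\chi$. In the shorter word
$i+j\ge2^r-2$, so $\max(i,j)+1\ge2^{r-1}$, and we can insert a copy.
This proves the claim, and with $r=s$ the first assertion.

Now evaluate $\phi$ recursively. At each call the marked trace is
$u\,b^\omega$, where $b$ is the trace of $c_{k+1}$ and $u$ carries all
the marks. By the claim, a witness for a quantifier that is separated
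from $u$ by at least $2^s$ copies of $b$ can be moved one copy to the
left. So we only try the positions of $u\,b^{2^s}$, and this word
becomes the next $u$. The recursion has depth at most $s$, so all
positions have polynomially many bits. We store only these positions,
since the letter at a position can be computed from $P$ and $\vec{m}$
in polynomial time. The evaluation thus takes polynomial space. \qed

\end{document}
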